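# Polynomial Rates for Approachability in Markov Games without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackwell approachability underlies many methods for regret minimization, calibration, and multi-objective reinforcement learning. Its convergence rates are well understood when the game is repeated or keeps returning to a fixed state, but these assumptions exclude irreversible decisions. We study arbitrary finite Markov games with a known horizon $T$. We show that the minimax distance to the target converges, and that it is within $\tilde O(T^{-\alpha})$ of its limit. Here $\alpha=1/[4(12m)^n]$, where $n$ is the number of states and $m$ is the number of the player's actions. Every approachable target can therefore be approached at a polynomial rate. The result covers both the expected distance to any closed set and the distance of the expected payoff to a convex set. Since no exponent above $m^{-(n-2)}$ is possible, the minimax exponent is $m^{-\Theta(n)}$. The proof transfers a strategy from one horizon to another by rescaling its rare moves on a changing cluster of states. It also shows that stochastic games in which one player privately knows the payoffs have a limit value, again with a polynomial rate.

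## 1 Introduction

Many learning problems ask a player to control several long-run averages at once. Regret minimization [1], calibrated forecasting [2], and reinforcement learning with convex constraints [3] can all be written as steering an average payoff vector into a target set. For repeated games, Blackwell [4] proved a sharp alternative: a convex target either cannot be approached or can be approached at rate $T^{-1/2}$. Quantitative extensions to Markov games use episodes or a recurrent state [5–7], so the player can always recover from a mistake. A decision to release a model or to end a clinical trial offers no such recovery.

A small game shows what changes. A lock has several dials, which must be set in order. For the current dial, the player and an opponent simultaneously choose a digit. If the digits agree, the player moves to the next dial, and the lock opens after the last one. If the player's digit is lower, the lock resets to the first dial. If it is higher, the lock jams forever. The player loses one unit in every round in which the lock is not open. High digits must be tried, but only rarely:

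$$
\text{rarer risky moves}\quad\Longrightarrow\quad
\begin{cases}
\text{a smaller chance of permanent loss},\\
\text{more rounds spent waiting}.
\end{cases}
\tag{T}
$$

With several objectives, the appropriate frequency of each risky move also depends on which objectives are currently at risk. This leads to the following question:

$$
\textit{If a target can be approached in a finite Markov game, how slow can the approach be?}
\tag{Q}
$$

Let $\bar g_T$ be the average of $T$ payoff vectors in the Euclidean unit ball, and let $\sigma$ and $\tau$ denote strategies of the player and the opponent. Two measures of error are in use.

**Definition 1.1 (Approachability).** For a nonempty closed subset $C$ of the unit ball, let

$$
D_T=\min_\sigma\max_\tau\ \mathbb E_{\sigma,\tau}\operatorname{dist}(\bar g_T,C),
\qquad
M_T=\min_\sigma\max_\tau\ \operatorname{dist}(\mathbb E_{\sigma,\tau}\,\bar g_T,C).
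$$

The target $C$ is *approachable pathwise* if $D_T\to0$, and *approachable in mean* if $M_T\to0$.

The strategy may depend on $T$, so these are forms of weak approachability [8]. They agree for convex targets in repeated games, but not in Markov games. Flesch, Laraki, and Perchet [9] raised the problem of understanding approachability in general stochastic games, partly as a route to games with incomplete information. Their results, and the extension by Ragel [10], concern games with one nonabsorbing state.

**Comparison with repeated games.** Blackwell's argument reduces a convex target to the half-spaces that contain it. This reduction fails once the game can be absorbed: a convex set may be neither approachable by the player nor excludable by the opponent [9]. A single round can settle a constant fraction of the total payoff, so its error cannot be averaged away.

**Comparison with scalar Markov games.** For one linear payoff, polynomial convergence follows from the semialgebraic theory of Bewley and Kohlberg [11]. That theory uses one unknown number per state. With several objectives, the unknown at a state is a set of attainable vectors, which need not be semialgebraic. Transcendental limits already occur with one nonabsorbing state [12]. Nor does finiteness alone ensure a polynomial rate. With hidden states, the minimax regret can lie between two rates of the form $T/\mathrm{polylog}\,T$ [13], and the value may fail to converge [14].

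### 1.1 Main results and ideas

For a game with $n$ states and $m$ actions for the player, set

$$
\alpha=\frac1{4(12m)^n}.
\tag{1.1}
$$

We show in Corollary 4.3 that the limits $D_\infty$ and $M_\infty$ exist and that

$$
|D_T-D_\infty|=O(T^{-\alpha}),\qquad |M_T-M_\infty|=O(T^{-\alpha}\log T).
$$

The first bound holds for every closed target, and the second for every closed convex target. The exponent does not depend on the payoff dimension, the target, or the number of the opponent's actions. The lock game shows that the exponent cannot exceed $m^{-(n-2)}$ (Theorem 4.4). This answers (Q) up to a factor $4m^2\,12^n$ in the exponent.

Both upper bounds follow from Theorem 4.2, which compares any two long horizons for $K$ Lipschitz objectives at a cost logarithmic in $K$. Its proof has two parts.

We first treat a single linear objective. A stationary guarantee for one small step size can be converted into a guarantee for any other small step size while barely changing the mixed actions (Theorem 3.1). The probabilities of rare actions may change by large factors, but they remain small.

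We then treat several objectives in short phases. In each phase, the player finds a cluster of states that offer nearly the same vector of guarantees, and plays a rescaled stationary strategy inside it. The phase has a small budget for the accumulated probability of leaving the cluster. Exits within the budget are so rare that a scalar guarantee controls them. A round that overshoots the budget is controlled by the original vector guarantee, which still applies because the mixed actions barely changed. Every exit within the budget lowers a bounded potential, and this decrease, together with the passage of time, pays for the errors.

### 1.2 Related work

- **Approachability in Markov games.** Shimkin and Shwartz [5] and Mannor and Shimkin [6] work under recurrence assumptions, and Yu et al. [7] treat episodic games. Milman [15] gives conditions for almost sure approachability. The closest works are [9, 10], which give a necessary condition and a different sufficient condition for approachability in mean in quitting and absorbing games. We allow any transition structure and bound the error for every approachable target.

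- **Rates in scalar games.** Explicit versions of [11] appear in [16, 17]. Replacing a stationary strategy by one with the same ratios of monomials is an idea used by Solan and Vieille [18] and Oliu-Barton [19], and Theorem 3.1 is a quantitative form of it. The lock is the generalized Purgatory game of Hansen, Ibsen-Jensen, and Miltersen [20], who showed that value iteration converges very slowly on it. Theorem 4.4 adapts their example to our criteria.

- **Incomplete information.** Aumann and Maschler [21] proved that repeated games with one informed player have a limit value. This was extended to absorbing games [22, 23], recursive games [24], and games whose transitions are controlled by the informed player [25]. To our knowledge, no published result covers general finite games in which both players control an observed state. Corollary 4.5(b) does so when the private information concerns the payoffs.

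- **Potential methods.** Our potential combines three classical devices: promised continuation payoffs [26], tracking of a reference trajectory [8, 27], and the entropy bound on the variation of a posterior [28]. The cluster and its exit budget allow them to work together across irreversible transitions.

**Notation.** We write $\mathcal P(X)$ for the distributions on a finite set $X$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{Ent}$ for Shannon entropy in nats. For $\pi\in\mathcal P([K])$, let $\|z\|_\pi^2=\sum_k\pi_kz_k^2$. Scalar functions and inequalities apply to vectors coordinatewise.

**Organization.** Section 2 sets up the problem. Section 3 treats one linear objective, Section 4 gives the general results, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 The game

A finite Markov game has a state set $\Omega$ of size $n$, an action set $I$ of size $m$ for the player, and a finite action set $J$ for the opponent. The initial state $\omega_1$ is fixed. In round $t$, the two sides simultaneously choose $i_t\in I$ and $j_t\in J$. The payoff is $g(\omega_t,i_t,j_t)\in\mathbb R^d$, with norm at most one, and the next state is drawn from $P(\cdot\mid\omega_t,i_t,j_t)$. Both sides know the game and observe all states and past actions.

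We extend $P$ linearly to mixed actions and write $p_{\min}$ for the smallest positive transition probability under pure actions. Our bounds involve the constant

$$
B=90\,n\,(m/p_{\min})^{1/16}.
$$

### 2.2 Classes of objectives

An *objective* is a $1$-Lipschitz function from the unit ball to $[0,1]$. For objectives $F_1,\dots,F_K$ and a prior $\pi\in\mathcal P([K])$, define

$$
R_T=\min_\sigma\max_{k,\tau}\mathbb E_{\sigma,\tau}F_k(\bar g_T),
\qquad
V_T(\pi)=\min_\sigma\sum_k\pi_k\max_\tau\mathbb E_{\sigma,\tau}F_k(\bar g_T).
$$

At a fixed horizon there are finitely many pure strategies. The minimax theorem and Kuhn's theorem therefore give

$$
V_T(\pi)=\max_{\tau_1,\dots,\tau_K}\min_\sigma\sum_k\pi_k\,\mathbb E_{\sigma,\tau_k}F_k(\bar g_T),
\qquad R_T=\max_\pi V_T(\pi).
\tag{2.1}
$$

Thus $V_T(\pi)$ is the value of a game in which the opponent privately learns a *type* $\kappa\sim\pi$ and the player's loss is $F_\kappa(\bar g_T)$. We write $L=1+\log K$.

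### 2.3 The minimax exponent

Fix one of the two criteria in Definition 1.1, with convex targets for the criterion in mean. The *minimax exponent* $\alpha^\star(n,m)$ is the supremum of the numbers $a$ such that, in every game with $n$ states and $m$ actions for the player, every approachable target has error $O(T^{-a})$. The implied constant may depend on the game and the target. A single example with error of order $1/\log T$ would force $\alpha^\star(n,m)=0$.

## 3 Single-objective rescaling

Consider a scalar loss $f$ that is charged with weight $\mu$ per round. A stationary strategy controls this loss if some function $u$ of the state decreases enough in expectation to pay for it. The following result changes the weight from $\mu$ to $\lambda$. For $\rho\in(0,1]$, let

$$
\Gamma(\rho)=\frac{48mn^2}{p_{\min}\,\rho^2}.
$$

**Theorem 3.1 (Rescaling).** *Let $0<\lambda,\mu<\Gamma(\rho)^{-(3m)^n}$, and let $\Omega_0\subseteq\Omega$ be nonempty. Suppose that $f:\Omega_0\times I\times J\to[-1,1]$, $u:\Omega\to[0,1]$, and $x:\Omega_0\to\mathcal P(I)$ satisfy*

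$$
\sum_ix(\omega,i)\Big[\mu f(\omega,i,j)+\sum_{\omega'}P(\omega'\mid\omega,i,j)\,u(\omega')\Big]\le u(\omega)
\tag{3.1}
$$

*for all $\omega\in\Omega_0$ and $j\in J$. Then there are $x':\Omega_0\to\mathcal P(I)$ and $u':\Omega\to\mathbb R$ with $\|u'-u\|_\infty\le\rho$ such that, for all $\omega\in\Omega_0$ and $j\in J$, we have $\|x'(\omega)-x(\omega)\|_1\le\rho$ and*

$$
\sum_ix'(\omega,i)\Big[\lambda\big(f(\omega,i,j)-\rho\big)+\sum_{\omega'}P(\omega'\mid\omega,i,j)\,u'(\omega')\Big]\le u'(\omega).
\tag{3.2}
$$

The proof is in Appendix B.1. The ratio $\lambda/\mu$ is unrestricted, so the theorem can both shorten and lengthen the horizon.

## 4 Changing the horizon with multiple objectives

### 4.1 The Cluster-and-Rescale procedure

We want to play for $T$ rounds almost as well as is possible in a reference game of $S$ rounds. Put $\lambda=1/T$ and $\mu=1/S$. By (2.1), we may respond to known strategies $\tau_1,\dots,\tau_K$, and so we may use the posterior distribution of the type.

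We attach a clock to the payoff by writing $G=(1,g)$. The *position* after $t$ rounds is $\lambda$ times the sum of the first $t$ values of $G$. It lies in

$$
W=\{(s,y)\in\mathbb R\times\mathbb R^d:\ \|y\|\le s\le1\},
$$

a set of diameter $2$. The reference positions form the set $W_S=\{(s,y)\in W:sS\in\mathbb Z\}$.

For $\bar w=(s,y)\in W_S$, call $z\in[0,1]^K$ a *promise* at $(\omega,\bar w)$ if the player has a strategy for $(1-s)S$ rounds starting from $\omega$ such that, against every opponent,

$$
\mathbb E\,F_k\Big(y+\mu\sum_t g(\omega_t,i_t,j_t)\Big)\le z_k\qquad\text{for all }k.
$$

Let $\mathcal A(\omega)$ be the set of all such pairs $(\bar w,z)$.

**Lemma 4.1 (Promises).**

*(a) Each $\mathcal A(\omega)$ is compact and contains $(\bar w,\mathbf 1)$ for every $\bar w\in W_S$. Moreover, $V_S(\pi)=\min\{\langle\pi,z\rangle:(0,z)\in\mathcal A(\omega_1)\}$.*

*(b) Let $(\bar w,z)\in\mathcal A(\omega)$ have clock $s<1$. There are a mixed action $x$ and vectors $z[i,j,\omega']$ such that, for all $i,j,\omega'$,*

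$$
\big(\bar w+\mu G(\omega,i,j),\ z[i,j,\omega']\big)\in\mathcal A(\omega'),
$$

*and, for all $j$,*

$$
\sum_{i,\omega'}x(i)P(\omega'\mid\omega,i,j)\,z[i,j,\omega']\le z.
$$

*(c) If $((s,y),z)\in\mathcal A(\omega)$, then $F_k(y)\le z_k+1-s$ for all $k$.*

The proof is in Appendix A. Fix an accuracy $\eta\in(0,1/4]$ and let $\varphi(z)=z-\eta z^2$. On $[0,1]$, this function is increasing, concave, and $1$-Lipschitz, with values in $[0,1]$. Define

$$
U(\omega,w,\pi)=\min_{(\bar w,z)\in\mathcal A(\omega)}\Big\{\langle\pi,\varphi(z)\rangle+\frac{\|w-\bar w\|^2}{\eta^2}\Big\}.
\tag{4.1}
$$

This is the cost of the best promise at a nearby reference position. The procedure also uses the radii

$$
\Delta_0=1,\qquad \Delta_{l+1}=\frac{\eta^6\Delta_l^4}{4096\,nL^2}.
$$

---

**Algorithm 1: Cluster-and-Rescale**

While the clock is at most $1-4\eta$, play a phase as follows. Write $\omega_0$, $w_0$, and $\pi$ for the state, position, and posterior at the start of the phase.

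1. **Anchor.** Choose $(\bar w^0,z^0)$ attaining $U(\omega_0,w_0,\pi)$.

2. **Plan at every state.** For each $\omega$, choose $(w^\omega,z^\omega)\in\mathcal A(\omega)$ minimizing
$$
h(\bar w,z)=\langle\pi,\varphi(z)\rangle+\frac{\|w_0-\bar w\|^2}{\eta^2}+\eta\|z-z^0\|_\pi^2+\eta\|\bar w-\bar w^0\|^2 .
$$
At $\omega_0$, choose the anchor. Let $u(\omega)$ be the minimum, and let $x(\omega)$ be the action that Lemma 4.1(b) gives for $(w^\omega,z^\omega)$.

3. **Cluster.** Let $r(\omega)=(\|z^\omega-z^0\|_\pi^2+\|w^\omega-\bar w^0\|^2)^{1/2}$. Choose $l\in\{0,\dots,n-1\}$ such that no $r(\omega)$ lies in $(\Delta_{l+1},\Delta_l]$. Set
$$
\Delta=\Delta_l,\qquad\delta=\Delta_{l+1},\qquad\theta=\frac{\eta^3\Delta^2}{64L},\qquad\Omega_0=\{\omega:r(\omega)\le\delta\}.
$$

4. **Rescale.** Let $q=2(w_0-\bar w^0)/\eta^2$ and $f=\langle q,G\rangle-16\delta/\eta^2$. Apply Theorem 3.1 to $(\eta f/9,\ \eta u/9,\ x)$ on $\Omega_0$, with $\rho=\delta$, to obtain $x'$.

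5. **Play.** In round $t$, play $x'(\omega_t)$ and then record the charge
$$
c_t=\lambda+P\big(\Omega\setminus\Omega_0\mid\omega_t,x'(\omega_t),j_t\big).
$$
End the phase once the state has left $\Omega_0$ or the charges of the phase total at least $\theta$.

After the last phase, play arbitrarily.

---

The last two terms of $h$ have two roles. They cancel the curvature of $\varphi$, so $h$ is affine in $z$ and Lemma 4.1(b) yields the hypothesis (3.1). They are also absent from $U$, so reaching a state outside the cluster releases at least $\eta\Delta^2$. A phase therefore gains an amount of order $\eta\Delta^2\theta$, while its errors are of order $L\theta^2/\eta^2$.

### 4.2 Upper bounds

**Theorem 4.2 (Comparison of horizons).** *In every finite Markov game, for all objectives $F_1,\dots,F_K$, all priors $\pi$, and all $S,T\ge1$,*

$$
|V_T(\pi)-V_S(\pi)|\le B\,(1+\log K)\,\min\{S,T\}^{-\alpha},
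$$

*with $\alpha$ as in (1.1). The same bound holds for $|R_T-R_S|$. In particular, $V_T(\pi)$ and $R_T$ converge, and each is within $B(1+\log K)T^{-\alpha}$ of its limit.*

**Corollary 4.3 (Approachability).**

*(a) For every closed target, $D_T$ converges and $|D_T-D_\infty|\le2BT^{-\alpha}$.*

*(b) For every closed convex target, $M_T$ converges and $|M_T-M_\infty|\le5B\,(1+d\log(3T))\,T^{-\alpha}$.*

We prove the theorem in Appendices B.2–B.4 and the corollary in Appendix B.5. The bounds are two-sided, so solving one game of explicitly bounded length determines the limiting error to any given accuracy. Also, a target fails to be approachable exactly when its error exceeds the stated bound at some finite horizon.

### 4.3 Lower bounds

**Theorem 4.4 (Lower bound).** *For $n\ge3$ and $m\ge2$, the lock game with $n-2$ dials and $m$ digits has $n$ states and deterministic transitions. The target $C=\{0\}$ is approachable in both senses, and*

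$$
D_T=M_T\ge\tfrac18\,T^{-1/m^{n-2}}\qquad\text{for all }T\ge1.
$$

The proof is in Appendix C. Together with Corollary 4.3, it gives, for both criteria,

$$
m^{n-2}\ \le\ \frac1{\alpha^\star(n,m)}\ \le\ 4(12m)^n .
$$

### 4.4 Regret and hidden payoffs

Let $\nu_T$ be the empirical distribution of the triples $(\omega_t,i_t,j_t)$ over $T$ rounds.

**Corollary 4.5.**

*(a) For every Lipschitz function $\Psi$ of $\nu_T$, there is a constant $c$ such that*

$$
\min_\sigma\max_\tau\ T\,\mathbb E_{\sigma,\tau}\Psi(\nu_T)=cT+O(T^{1-\alpha}).
$$

*(b) Suppose that the opponent privately learns which of finitely many loss functions on $\Omega\times I\times J$ applies, that transitions do not depend on this information, and that the player observes only states and actions. Then, for every prior, the value of the $T$-round average-loss game converges at rate $O(T^{-\alpha})$.*

In part (a), $\Psi$ may be the player's average loss minus any Lipschitz benchmark. Sublinear minimax regret of this form is thus always polynomially sublinear. Rates such as those in [13] cannot occur for it when states and actions are observed.

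## 5 Discussion

The bounds on $1/\alpha^\star(n,m)$ differ by a factor $4m^2\,12^n$. A factor $4^n$ comes from the search for an empty interval of radii in Algorithm 1. The lower bound uses a single objective, and we do not know how much of this factor several objectives can force.

Our results assume a known horizon. Approaching a target at all large horizons with one strategy is a strictly stronger requirement [9], and we do not give rates for it. We also make no claim of computational efficiency. For $K>1$, Algorithm 1 responds to known opponent strategies, and the minimax theorem supplies the strategy that works against all of them.

## References

[1] J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[2] D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games Econ. Behav.*, 1999.

[3] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

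[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[5] N. Shimkin and A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control*, 1993.

[6] S. Mannor and N. Shimkin. The empirical Bayes envelope and regret minimization in competitive Markov decision processes. *Math. Oper. Res.*, 2003.

[7] T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. *ICML*, 2021.

[8] N. Vieille. Weak approachability. *Math. Oper. Res.*, 1992.

[9] J. Flesch, R. Laraki, and V. Perchet. Approachability of convex sets in generalized quitting games. *Games Econ. Behav.*, 2018. Extended abstract in *COLT*, 2016.

[10] T. Ragel. Weak approachability of convex sets in absorbing games. *Math. Oper. Res.*, doi:10.1287/moor.2021.0160.

[11] T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1976.

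[12] S. Sorin. "Big Match" with lack of information on one side (part I). *Int. J. Game Theory*, 1984.

[13] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*, 2017.

[14] B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Ann. Probab.*, 2016.

[15] E. Milman. Approachable sets of vector payoffs in stochastic games. *Games Econ. Behav.*, 2006.

[16] K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, and E. Tsigaridas. Exact algorithms for solving stochastic games. *STOC*, 2011.

[17] M. Oliu-Barton. New algorithms for solving zero-sum stochastic games. *Math. Oper. Res.*, 2021.

[18] E. Solan and N. Vieille. Computing uniformly optimal strategies in two-player stochastic games. *Econ. Theory*, 2010.

[19] M. Oliu-Barton. The asymptotic value in finite stochastic games. *Math. Oper. Res.*, 2014.

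[20] K. A. Hansen, R. Ibsen-Jensen, and P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. *Theory Comput. Syst.*, 2014.

[21] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[22] D. Rosenberg. Zero sum absorbing games with incomplete information on one side: asymptotic analysis. *SIAM J. Control Optim.*, 2000.

[23] B. Ziliotto. Mertens conjectures in absorbing games with incomplete information. *Ann. Appl. Probab.*, 2024.

[24] D. Rosenberg and N. Vieille. The maxmin of recursive games with incomplete information on one side. *Math. Oper. Res.*, 2000.

[25] D. Rosenberg, E. Solan, and N. Vieille. Stochastic games with a single controller and incomplete information. *SIAM J. Control Optim.*, 2004.

[26] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

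[27] N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[28] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 2013.

## Appendix A. Details of the model

*Proof of Lemma 4.1.* The clock takes finitely many values on $W_S$. For each value, the player's mixed strategies form a simplex, and the worst-case expectation of each $F_k$ is jointly continuous in the strategy and in $y$. Hence $\mathcal A(\omega)$ is a finite union of projections of compact sets. The rest of (a) follows from $F_k\le1$ and the definition of $V_S$.

For (b), take a behavior strategy that keeps the promise $z$, and let $x$ be its first mixed action. Let $z_k[i,j,\omega']$ be the worst-case expectation of $F_k$ under its continuation after $(i,j,\omega')$. These vectors are promises at the stated positions. For any $j$ and $k$, the opponent can play $j$ and then the continuation that is worst for $F_k$. This gives the inequality.

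For (c), the remaining rounds move the payoff from $y$ by at most $1-s$, and $F_k$ is $1$-Lipschitz. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Theorem 3.1

Write $\Gamma=\Gamma(\rho)$ and $\gamma=\rho/(4n)$. Label the states $1,\dots,n$ so that $u$ is nondecreasing, and set

$$
d_0=\mu,\qquad d_l=u(l+1)-u(l)\quad(1\le l<n),\qquad d_n=1.
$$

*Step 1: Preserving ratios.* Consider all ratios

$$
\varrho=\frac{x(\omega,i)\,d_l}{x(\omega,i')\,d_{l'}}
$$

whose four entries are positive. We construct $x'$ and $d'$, with the same zero entries as $x$ and $d$, such that $d'_0=\lambda$, $d_n'=1$, and the corresponding ratios satisfy

$$
\varrho\ge1/\Gamma\quad\Longrightarrow\quad\varrho'\ge\min\{\varrho,\Gamma\}.
\tag{B.1}
$$

For the positive entries, put $\xi_{\omega,i}=\log_\Gamma x'(\omega,i)$ and $\zeta_l=\log_\Gamma d'_l$, with $\zeta_n=0$. Each condition (B.1) has the form

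$$
\xi_{\omega,i}-\xi_{\omega,i'}\ge b-(\zeta_l-\zeta_{l'}),\qquad |b|\le1 .
$$

For fixed $\zeta$ and $\omega$, this is a system of difference constraints on at most $m$ variables. It is solvable exactly when the right-hand sides have nonpositive sum along every simple cycle, including loops. Such a cycle has at most $m$ edges. The feasible vectors $\zeta$ therefore form a polyhedron in at most $n$ variables. Its defining rows are integer vectors of $\ell_1$-norm at most $2m$, and its right-hand sides have absolute value at most $m$.

The projection of this polyhedron on $\zeta_0$ is a closed interval. A finite endpoint is attained on a whole minimal face. That face contains a point obtained by setting some coordinates to zero and solving a nonsingular square subsystem for the others. In Cramer's rule, the denominator is a nonzero integer, and every row of the numerator has $\ell_1$-norm at most $3m$. Hence each finite endpoint has absolute value at most $(3m)^n$.

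The original $x$ and $d$ satisfy (B.1), so the interval contains $\log_\Gamma\mu<-(3m)^n$. It is therefore unbounded below and contains every number less than $-(3m)^n$, including $\log_\Gamma\lambda$. Choose a solution with $d_0'=\lambda$. Normalize each $x'(\omega)$ to sum to one, which changes no ratio.

Applying (B.1) to $\varrho$ and $1/\varrho$ shows that $\varrho'=\varrho$ when $1/\Gamma\le\varrho\le1$, and that $\varrho'\le1/\Gamma$ when $\varrho<1/\Gamma$. Thus

$$
\varrho\le1\quad\Longrightarrow\quad|\varrho'-\varrho|\le1/\Gamma.
\tag{B.2}
$$

Taking $i=i'$ and $l'=n$ gives $|d_l'-d_l|\le1/\Gamma$. Taking $l=l'$ and $i'$ a most likely action of $x(\omega)$, and then normalizing, gives $\|x'(\omega)-x(\omega)\|_1\le2m/\Gamma\le\rho$.

*Step 2: Preserving the inequality up to a factor.* Fix $\omega\in\Omega_0$ and $j\in J$, and define

$$
c_{i,l}=
\begin{cases}
(\rho/2)\lfloor2f(\omega,i,j)/\rho\rfloor,&l=0,\\
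-P(\{1,\dots,l\}\mid\omega,i,j),&1\le l<\omega,\\
P(\{l+1,\dots,n\}\mid\omega,i,j),&\omega\le l<n.
\end{cases}
$$

The expected change in $u$ under $(i,j)$ is $\sum_{1\le l<n}c_{i,l}d_l$, and $c_{i,0}\le f(\omega,i,j)$. Hence (3.1) gives $\sum_{i}\sum_{l<n}c_{i,l}\,x(\omega,i)d_l\le0$. Every nonzero coefficient has absolute value between $a:=p_{\min}\rho/2$ and $2$.

Write this sum as $\Sigma_+-\Sigma_-$ by collecting its positive and negative terms. Define $\Sigma'_\pm$ in the same way from $x'$ and $d'$. We claim that

$$
\Sigma'_+\le(1+\gamma)\Sigma'_- .
\tag{B.3}
$$

This is trivial if every term vanishes. Otherwise, divide $\Sigma_\pm$ by the largest monomial $x(\omega,i)d_l$ that has a nonzero coefficient, and divide $\Sigma'_\pm$ by the corresponding primed monomial. Then $\Sigma_-=\max\{\Sigma_+,\Sigma_-\}\ge a$. By (B.2),

$$
|\Sigma'_\pm-\Sigma_\pm|\le e:=2mn/\Gamma=\gamma a/3 .
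$$

Therefore $(1+\gamma)\Sigma'_-\ge\Sigma_-+\gamma a-2e=\Sigma_-+e\ge\Sigma'_+$, which proves (B.3).

*Step 3: Removing the factor.* Define

$$
u'(\omega)=u(1)+\sum_{l=1}^{\omega-1}(1+\gamma)^{-l}d_l' .
$$

Since $\sum_{1\le l<n}d_l\le1$, we have $\|u'-u\|_\infty\le n/\Gamma+n\gamma\le\rho$.

By (B.3), the sum of the terms $c_{i,l}\,x'(\omega,i)d'_l$ is nonpositive when positive terms get weight $(1+\gamma)^{-\omega}$ and negative terms get weight $(1+\gamma)^{-(\omega-1)}$. We change these weights in two ways.

- For $l\ge1$, positive terms have $l\ge\omega$ and negative terms have $l\le\omega-1$. Changing their weights to $(1+\gamma)^{-l}$ cannot increase the sum. These terms then add up to the expected change in $u'$.
- For $l=0$, both weights lie in $[1-n\gamma,1]$. Changing them to one increases the sum by at most $2n\gamma\lambda=\rho\lambda/2$.

Since $c_{i,0}\ge f(\omega,i,j)-\rho/2$, inequality (3.2) follows. ∎

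### B.2 The procedure is well defined

In this subsection and the next, assume that

$$
\max\{\lambda,\mu\}<\Gamma(\delta_*)^{-(3m)^n},
\qquad
\delta_*=\Big(\frac\eta{4nL}\Big)^{2\cdot4^n}.
\tag{B.4}
$$

Solving the recursion for the radii gives $\Delta_n=[\eta^6/(4096nL^2)]^{(4^n-1)/3}\ge\delta_*$. Step 3 of the algorithm has $n$ disjoint intervals and at most $n-1$ positive values of $r$, so a suitable $l$ exists. In every phase,

$$
\max\{\lambda,\mu\}\le\delta=\theta^2/n,\qquad\theta\le\eta^3/64 .
\tag{B.5}
$$

Each round is charged at least $\lambda$. A phase therefore advances the clock by less than $\theta+\lambda\le\eta$ and finishes before round $T$.

For any $w\in W$, rounding the clock up gives a point of $W_S$ within distance $\mu\le\eta$. Using this point with the promise $\mathbf 1$ shows that $U\le2$ and $0\le u\le2+5\eta\le4$. All terms in (4.1) and in $h$ are nonnegative. Hence every minimizer in (4.1) has $\|w-\bar w\|\le2\eta$, and

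$$
\|w^\omega-w_0\|\le2\eta\qquad\text{for all }\omega.
\tag{B.6}
$$

In particular, the clock of $w^\omega$ is at most $1-2\eta$, so Lemma 4.1(b) applies in step 2. The anchor minimizes $h$ on $\mathcal A(\omega_0)$ because the added terms vanish there. Thus $u(\omega_0)=U(\omega_0,w_0,\pi)$.

It remains to check step 4. Expanding the square in $z$ gives

$$
h(\bar w,z)=\sum_k\pi_k(1-2\eta z_k^0)\,z_k+\eta\|z^0\|_\pi^2+Q(\bar w),
$$

where $Q(\bar w)=\|w_0-\bar w\|^2/\eta^2+\eta\|\bar w-\bar w^0\|^2$. So $h$ is affine and nondecreasing in $z$. Also,

$$
\nabla Q(w^\omega)=-q+2(\eta^{-2}+\eta)(w^\omega-\bar w^0).
$$

For $\omega\in\Omega_0$, the bounds $\|w^\omega-\bar w^0\|\le\delta$, $\|G\|\le\sqrt2$, and $\mu\le\delta$ give

$$
Q(w^\omega+\mu G)-Q(w^\omega)\le-\mu\langle q,G\rangle+16\mu\delta/\eta^2=-\mu f .
$$

By Lemma 4.1(b), for every $j$,

$$
\begin{aligned}
u(\omega)&\ge\sum_{i,\omega'}x(\omega,i)P(\omega'\mid\omega,i,j)\;h\big(w^\omega,z^\omega[i,j,\omega']\big)\\
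&\ge\sum_{i,\omega'}x(\omega,i)P(\omega'\mid\omega,i,j)\Big[\mu f(\omega,i,j)+h\big(w^\omega+\mu G(\omega,i,j),\,z^\omega[i,j,\omega']\big)\Big].
\end{aligned}
$$

The last value of $h$ is at least $u(\omega')$, so (3.1) holds. By (B.6), $\|q\|\le4/\eta$, and hence $|f|\le9/\eta$. The functions $\eta f/9$ and $\eta u/9$ thus have the ranges required by Theorem 3.1.

Undoing the scaling, we obtain $x'$ and $u'$ with $\|x'(\omega)-x(\omega)\|_1\le\delta$ and $\|u'-u\|_\infty\le9\delta/\eta$ such that, for all $\omega\in\Omega_0$ and $j\in J$,

$$
\sum_ix'(\omega,i)\Big[\lambda\langle q,G(\omega,i,j)\rangle+\sum_{\omega'}P(\omega'\mid\omega,i,j)\,u'(\omega')\Big]\le u'(\omega)+\frac{19\lambda\delta}{\eta^2}.
\tag{B.7}
$$

### B.3 The potential over one phase

For a position $w=(s,y)$, define

$$
\Phi(\omega,w,\pi)=U(\omega,w,\pi)+\frac\eta L\operatorname{Ent}(\pi)-\eta s .
$$

**Lemma B.1.** *Let $(\omega^+,w^+,\pi^+)$ be the state, position, and posterior at the end of a phase. Conditionally on the public history at its start,*

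$$
\mathbb E\,\Phi(\omega^+,w^+,\pi^+)\le\Phi(\omega_0,w_0,\pi).
$$

*Proof.* All expectations are conditional on that history, so the type $\kappa$ has law $\pi$.

*Step 1: Splitting the last round.* For each round $t$ of the phase, let

$$
\beta_t=\min\Big\{1,\ \frac{\theta-\sum_{t'<t}c_{t'}}{c_t}\Big\},
$$

where the sum runs over earlier rounds of the phase. Set $\beta_t=0$ outside the phase. Then $\sum_t\beta_tc_t\le\theta$, and $\beta_t=1$ in every round of the phase except possibly the last.

For the analysis only, draw $Y$ uniformly from $(0,1)$, independently of the type and the play. Call round $t$ *covered* if $Y\le\beta_t$. Let $(\omega^\sharp,w^\sharp)$ equal $(\omega^+,w^+)$ if the last round is covered. Otherwise, let it be the state and position just before the last round.

The number $\beta_t$ is determined by the history before round $t$ and by $j_t$. We will repeatedly use the following fact. Given that history, $j_t$, $\kappa$, and $Y$, the action $i_t$ in a round of the phase has law $x'(\omega_t)$, and the next state is drawn from $P$.

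For $\omega\notin\Omega_0$, define

$$
H_\omega=\sum_t\beta_t\,P(\omega\mid\omega_t,x'(\omega_t),j_t).
$$

These variables are determined by the public history at the end of the phase, and $\sum_{\omega\notin\Omega_0} H_\omega\le\theta$. The event $\{\omega^\sharp=\omega\}$ occurs exactly when a covered round leads to $\omega$. Summing over rounds gives, for every function $\psi$ of the type,

$$
\mathbb E\big[\mathbf 1\{\omega^\sharp=\omega\}\,\psi(\kappa)\big]=\mathbb E\big[H_\omega\,\psi(\kappa)\big].
\tag{B.8}
$$

In particular, $p_{\rm out}:=\mathbb P(\omega^\sharp\notin\Omega_0)\le\theta$.

We have $\sum_t\beta_tc_t=\theta$ unless the state leaves the cluster before the budget is used up. In that case every round of the phase is covered, so $\omega^\sharp\notin\Omega_0$. Writing $s^+-s_0$ for the advance of the clock, we obtain

$$
p_{\rm out}+\mathbb E[s^+-s_0]\ \ge\ \mathbb E\sum_t\beta_tc_t\ \ge\ \theta(1-\theta)\ \ge\ \theta/2 .
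\tag{B.9}
$$

*Step 2: A promise at the end of the phase.* We bound $U(\omega^+,w^+,\pi^+)$ by choosing a pair in $\mathcal A(\omega^+)$. If the last round $t$ is covered, use $(w^{\omega^\sharp},z^{\omega^\sharp})$. Otherwise $\omega^\sharp=\omega_t$, and we use

$$
\big(w^{\omega^\sharp}+\mu G(\omega_t,i_t,j_t),\ z^{\omega^\sharp}[i_t,j_t,\omega_{t+1}]\big).
$$

The chosen promise $z$ depends only on the public history and $Y$, so $\mathbb E\langle\pi^+,\varphi(z)\rangle=\mathbb E\,\varphi(z_\kappa)$.

Consider an uncovered round, and condition as in Step 1. If $i_t$ had law $x(\omega_t)$, then Lemma 4.1(b), Jensen's inequality, and the monotonicity of $\varphi$ would bound the conditional mean of $\varphi(z_\kappa)$ by $\varphi(z^{\omega^\sharp}_\kappa)$. Using $x'(\omega_t)$ adds at most $\delta$.

In the same round, the difference between the actual and reference positions changes by $(\lambda-\mu)G$, which has norm at most $2\delta$. Since $W$ has diameter $2$, its squared norm changes by at most $8\delta$. At most one round of the phase is uncovered, so (B.5) gives

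$$
\mathbb E\,U(\omega^+,w^+,\pi^+)\le\mathbb E\Big[\varphi(z_\kappa^{\omega^\sharp})+\frac{\|w^\sharp-w^{\omega^\sharp}\|^2}{\eta^2}\Big]+\frac{9\theta^2}{\eta^2}.
\tag{B.10}
$$

*Step 3: Dependence between the type and the final state.* Let $\chi^\omega=\varphi(z^\omega)-\varphi(z^0)\in[-1,1]^K$. Since $\kappa\sim\pi$,

$$
\mathbb E\,\varphi(z^{\omega^\sharp}_\kappa)-\mathbb E\langle\pi,\varphi(z^{\omega^\sharp})\rangle
=\sum_\omega\mathbb E\Big[\mathbf 1\{\omega^\sharp=\omega\}\big(\chi_\kappa^\omega-\langle\pi,\chi^\omega\rangle\big)\Big].
$$

For $\omega\in\Omega_0$, we have $\mathbb E|\chi^\omega_\kappa|\le\|z^\omega-z^0\|_\pi\le\delta$. These states contribute at most $2n\delta=2\theta^2$.

For the other states, apply (B.8) and condition on the public history at the end of the phase. Their contribution is

$$
\mathbb E\sum_{\omega\notin\Omega_0}H_\omega\langle\pi^+-\pi,\chi^\omega\rangle
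\ \le\ \theta\,\mathbb E\|\pi^+-\pi\|_1
\ \le\ \frac{L\theta^2}{2\eta}+\frac\eta{2L}\,\mathbb E\|\pi^+-\pi\|_1^2 .
$$

Let $\mathcal I=\operatorname{Ent}(\pi)-\mathbb E\operatorname{Ent}(\pi^+)$. Since $\mathbb E\pi^+=\pi$, this equals $\mathbb E\operatorname{KL}(\pi^+,\pi)$. Pinsker's inequality then gives $\mathbb E\|\pi^+-\pi\|_1^2\le2\mathcal I$. Using $\eta\le1/4$ and $L\geq1$, we conclude that

$$
\mathbb E\,\varphi(z^{\omega^\sharp}_\kappa)\le\mathbb E\langle\pi,\varphi(z^{\omega^\sharp})\rangle+\frac\eta L\,\mathcal I+\frac{L\theta^2}{\eta^2}.
\tag{B.11}
$$

*Step 4: The change in position.* Let $v=w^\sharp-w_0$, so that $\|v\|\le\sqrt2(\theta+\lambda)\le2\theta$. For every $\omega$,

$$
\|w^\sharp-w^\omega\|^2=\|w_0-w^\omega\|^2+\eta^2\langle q,v\rangle+2\langle\bar w^0-w^\omega,v\rangle+\|v\|^2 .
$$

The distance $\|\bar w^0-w^\omega\|$ is at most $\delta$ on $\Omega_0$, and at most $4\eta\le1$ elsewhere by (B.6). Its expectation at $\omega^\sharp$ is thus at most $\delta+p_{\rm out}\le2\theta$. Therefore

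$$
\mathbb E\frac{\|w^\sharp-w^{\omega^\sharp}\|^2}{\eta^2}\le\mathbb E\Big[\frac{\|w_0-w^{\omega^\sharp}\|^2}{\eta^2}+\langle q,v\rangle\Big]+\frac{12\theta^2}{\eta^2}.
\tag{B.12}
$$

*Step 5: The scalar guarantee.* Sum (B.7) over the covered rounds, conditioning as in Step 1. These rounds form an initial segment of the phase and advance the clock by at most $2\theta$. The sum telescopes to

$$
\mathbb E\big[u'(\omega^\sharp)+\langle q,v\rangle\big]\le u'(\omega_0)+38\theta\delta/\eta^2 .
$$

Replacing $u'$ by $u$ costs at most $18\delta/\eta$. By (B.5),

$$
\mathbb E\big[u(\omega^\sharp)+\langle q,v\rangle\big]\le U(\omega_0,w_0,\pi)+\frac{6\theta^2}{\eta^2}.
\tag{B.13}
$$

*Step 6: Collecting the terms.* Every state outside the cluster has $r(\omega)>\Delta$. By the definition of $u$,

$$
\langle\pi,\varphi(z^\omega)\rangle+\frac{\|w_0-w^\omega\|^2}{\eta^2}=u(\omega)-\eta\,r(\omega)^2\le u(\omega)-\eta\Delta^2\,\mathbf 1\{\omega\notin\Omega_0\}.
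$$

Combining this with (B.10)–(B.13) gives

$$
\mathbb E\,U(\omega^+,w^+,\pi^+)\le U(\omega_0,w_0,\pi)+\frac\eta L\,\mathcal I-\eta\Delta^2p_{\rm out}+\frac{32L\theta^2}{\eta^2}.
$$

The entropy term in $\Phi$ cancels $\eta\mathcal I/L$. Since $\Delta\le1$, inequality (B.9) and the choice of $\theta$ yield

$$
\mathbb E\,\Phi(\omega^+,w^+,\pi^+)-\Phi(\omega_0,w_0,\pi)\le-\frac{\eta\Delta^2\theta}2+\frac{32L\theta^2}{\eta^2}=0 .
$$

This proves the lemma. ∎

### B.4 Proof of Theorem 4.2

Let $T_0=\min\{S,T\}$ and

$$
\eta=6nL\,(m/p_{\min})^{1/16}\,T_0^{-\alpha}.
$$

The claimed bound is $15\eta$. Values lie in $[0,1]$, so we may assume $\eta\le1/4$. Since $4^{n+1}\alpha=(3m)^{-n}$ and $4^{n+1}\ge16$,

$$
\Gamma(\delta_*)=\frac{48mn^2}{p_{\min}}\Big(\frac{4nL}\eta\Big)^{4^{n+1}}
\le48n^2\Big(\frac23\Big)^{4^{n+1}}T_0^{1/(3m)^n}<T_0^{1/(3m)^n}.
$$

Thus (B.4) holds.

Fix a prior $\pi$ and strategies $\tau_1,\dots,\tau_K$, and run Algorithm 1. By Lemma 4.1(a), the initial potential is at most $V_S(\pi)+\eta$. There are at most $T$ phases. Let $(\omega,w,\hat\pi)$ be the state, position, and posterior after the last one. Iterating Lemma B.1, and using $\operatorname{Ent}\ge0$ and $s\le1$, gives

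$$
\mathbb E\,U(\omega,w,\hat\pi)\le V_S(\pi)+2\eta .
$$

Write $w=(s,y)$, and let $((\bar s,\bar y),z)$ attain this value of $U$. We have $s>1-4\eta$, and the two positions are within $2\eta$ of each other. Hence $\|\bar g_T-\bar y\|\le6\eta$ and $1-\bar s\le6\eta$. By Lemma 4.1(c), for every $k$,

$$
F_k(\bar g_T)\le F_k(\bar y)+6\eta\le z_k+12\eta\le\varphi(z_k)+13\eta .
$$

Taking $k=\kappa$ and then expectations gives

$$
\mathbb E F_\kappa(\bar g_T)\le\mathbb E\,U(\omega,w,\hat\pi)+13\eta\le V_S(\pi)+15\eta .
$$

The opponent's strategies were arbitrary, so (2.1) gives $V_T(\pi)\le V_S(\pi)+15\eta$. The argument did not use the order of $S$ and $T$, and exchanging them gives the reverse inequality. Maximizing over $\pi$ proves the bound for $R_T$. Both sequences are therefore Cauchy, and letting $S\to\infty$ completes the proof. ∎

### B.5 Proofs of Corollaries 4.3 and 4.5

For Corollary 4.3(a), apply Theorem 4.2 with $K=1$ and $F_1=\operatorname{dist}(\cdot,C)/2$.

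For part (b), convexity of $C$ gives

$$
\operatorname{dist}(y,C)=\max_{\|b\|\le1}\ell_b(y),\qquad \ell_b(y)=\langle b,y\rangle-\max_{c\in C}\langle b,c\rangle .
$$

On the unit ball, $\ell_b(y)$ lies in $[-2,2]$, is affine in $y$, and is $2$-Lipschitz in $b$. Fix $T$ and take a $(1/T)$-net of the unit ball with at most $(3T)^d$ points. Use the objectives $(2+\ell_b)/4$ for $b$ in this net. At every horizon $S$,

$$
0\le M_S-(4R_S-2)\le2/T .
$$

For $S\ge T$, Theorem 4.2 now gives

$$
|M_T-M_S|\le4B(1+d\log(3T))\,T^{-\alpha}+2/T\le5B(1+d\log(3T))\,T^{-\alpha}.
$$

Hence $(M_T)$ is Cauchy, and the bound passes to the limit.

For Corollary 4.5, let $g(\omega,i,j)$ be the coordinate vector indexed by $(\omega,i,j)$, so that $\bar g_T=\nu_T$. In part (a), extend $\Psi$ to a Lipschitz function on the unit ball. An increasing affine transformation turns it into an objective, and Theorem 4.2 applies with $K=1$. In part (b), the average loss of each type is linear in $\nu_T$. One common increasing affine transformation turns these functions into objectives. The value of the transformed game is $V_T(\pi)$, so Theorem 4.2 applies again. ∎

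## Appendix C. Proof of the lower bound

*Proof of Theorem 4.4.* The states are the $n-2$ dials and the absorbing states *open* and *jammed*. Play starts at the first dial. The payoff is zero in the open state and one elsewhere. Since $\bar g_T\ge0$, both errors equal $\min_\sigma\max_\tau\mathbb E\,\bar g_T$.

*Step 1: Attempts.* An *attempt* starts at the first dial and ends when the lock resets, opens, or jams. While it continues, the two sides have chosen the same digits. Given the earlier history, each side's behavior in an attempt is therefore equivalent to independently drawing a string in $[m]^{n-2}$.

Identify these strings, in lexicographic order, with $1,\dots,N$, where $N=m^{n-2}$. If the player draws $a$ and the opponent draws $b$, the lock opens when $a=b$, resets when $a<b$, and jams when $a>b$.

*Step 2: Approachability.* Fix $\gamma\in(0,1)$. In every attempt, let the player draw $a$ with probability proportional to $\gamma^a$. Against any $b$, the probability of opening is at least a positive constant, and the probability of jamming is at most $\gamma/(1-\gamma)$ times that of opening. The expected time to absorption is thus bounded uniformly over opponents, and the total probability of jamming is at most $\gamma/(1-\gamma)$. Letting $T\to\infty$ and then $\gamma\to0$ gives $D_T\to0$.

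*Step 3: The rate.* We may assume $D_T<1/4$. Take $\varepsilon\in(D_T,1/4)$ and a strategy that guarantees $\mathbb E\,\bar g_T\le\varepsilon$. Extend it arbitrarily beyond round $T$.

At the start of an attempt, let $X$ be the conditional law of the player's string. If some $b$ satisfies $X(a>b)\ge4\varepsilon X(a=b)$, the opponent plays that $b$. Otherwise, $X(a\ge b+1)<4\varepsilon X(a\ge b)$ for every $b<N$. Then $X(a=N)\le(4\varepsilon)^{N-1}$, and the opponent plays $N$. In both cases, the conditional probabilities for this attempt satisfy

$$
\mathbb P(\text{open})\le\frac{\mathbb P(\text{jam})}{4\varepsilon}+(4\varepsilon)^{N-1}.
\tag{C.1}
$$

If the lock ever jams, then $\bar g_T=1$, so this event has probability at most $\varepsilon$. Let $t=\lfloor2\varepsilon T\rfloor\le T-1$. If none of the first $t$ attempts opens the lock, then $\bar g_T\ge(t+1)/T>2\varepsilon$. By Markov's inequality, this has probability at most $1/2$. Summing (C.1) over the first $t$ attempts gives

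$$
\frac12\le\frac14+2\varepsilon T\,(4\varepsilon)^{N-1}.
$$

Thus $(4\varepsilon)^N\ge1/(2T)$, and so $\varepsilon\ge T^{-1/N}/8$. Letting $\varepsilon\downarrow D_T$ completes the proof. ∎
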